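# ONE TAIL BOUND FOR THE ASSOCIATIVE MEMORY OF A SINGLE ATTENTION HEAD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An attention head built from outer products of random unit vectors in dimension $d$ can store on the order of $d^2/\log d$ associations. The existing proof treats retrieval interference and decoder interference separately, then joins them by a perturbation argument based on the operator norm of the value-output matrix. We give a simpler proof for the same construction. One scalar tail bound shows that both weight matrices act as approximate zero-one tables on the sampled vectors. Each output logit is an attention-weighted average of table entries, and averaging cannot increase an entrywise error. Decoding is therefore correct as soon as the target receives half of the attention. The proof uses no Orlicz norms, no scalar or matrix Bernstein inequality, and no upper bound on an operator norm. It gives the full memorization theorem with explicit constants, and shows that the theorem's two hypotheses on the normalization are unnecessary.

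## 1 INTRODUCTION

An attention head recalls a stored association in two stages. Its query-key matrix selects a position, and its value-output matrix turns the content of that position into a token. Either matrix can be made a sum of outer products, as in the correlation matrix memory of Kohonen (1972). The stages are coupled, because softmax always passes some content from the wrong positions to the decoder.

Anonymous (2026), which we call the source paper, proves that such a head memorizes $\Omega(d^2/\log d)$ sequences when the sequence length and vocabulary size are polynomial in $d$. Its main result, Theorem 2, treats the content of the wrong positions as an arbitrary perturbation. Such a perturbation can be amplified by the operator norm of the decoder. That norm must then be bounded, and the attention must be sharp enough to offset it.

The perturbation is not arbitrary, however. It is a mixture of distractor vectors, and the decoder gives every distractor a score near zero against every token. The estimate that proves this also handles the target and the query-key matrix. This leads to the following results.

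- One tail bound, proved from first principles, covers every score in both stages (Proposition 1).
- An averaging identity replaces the perturbation analysis. The memorization theorem then holds for every normalization $\kappa>0$, with no relation between $\kappa$ and the attention error (Theorem 2).
- The capacity $\Omega(d^2/\log d)$ follows, and the attention scale $\beta=2\log S$ suffices for decoding sequences of length $S$ (Corollary 3).

## 2 RELATED WORK

**Memorization by outer products.** The model, the construction and the theorem reproved here are due to the source paper, and we keep its step from a score gap to a softmax weight. Table 1 compares the two proofs. Bietti et al. (2023) interpret Transformer weights as outer-product memories. Nichani et al. (2025) show that one such matrix stores $T$ spherical pairs when $d^2\gtrsim T\,\mathrm{polylog}\,T$. For Gaussian pairs, Barnfield et al. (2026) prove that $\liminf d^2/(T\log T)>8$ suffices. These two capacity bounds concern a single matrix queried with an exact key, so the coupling through softmax does not arise in them. Garcia et al. (2026) treat noisy queries to Hebbian memories under a Lipschitz assumption on the kernel.

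**Probabilistic tools.** In analyzing their sparse-repair construction, Barnfield et al. (2026) condition on the two vectors that probe the matrix and use the moment generating function of the resulting independent summands. Proposition 1 uses the same device on the sphere. Sign symmetrization and the Gaussian linearization of a square are textbook techniques (see Vershynin, 2018). Reading a superposition as a membership test is familiar from vector symbolic architectures (Clarkson et al., 2023). Bounding a few basic inner products and passing to their linear combinations is also a known step; see, for example, Lo (2026). Our contribution is to apply one entrywise estimate to both matrices at *every* position, which removes the remaining components of the source paper's proof.

## 3 PRELIMINARIES

We write $d=d_h$ for the head dimension and $[n]=\{1,\dots,n\}$. We need one fact about a uniform vector $x\in\mathbb S^{d-1}$:

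$$
\mathbb E\,e^{\langle x,v\rangle}\le e^{\|v\|^2/(2d)}\qquad\text{for every fixed }v\in\mathbb R^d. \tag{1}
$$

To prove it, use orthogonal invariance to assume that every coordinate of $v$ equals $c=\|v\|/\sqrt d$. Averaging over the signs of the coordinates of $x$ and using $\cosh a\le e^{a^2/2}$ gives

$$
\mathbb E\,e^{\langle x,v\rangle}=\mathbb E\prod_i\cosh(cx_i)\le \mathbb E\,e^{c^2\sum_i x_i^2/2}=e^{c^2/2}.
$$

## 4 PROBLEM FORMULATION

**Stored Sequences:** There are $T$ sequences of length $S\ge2$ and a vocabulary of size $N$. Sequence $t$ has a prescribed target position $j_t\in[S-1]$ and a prescribed output token $y_t\in[N]$. No two sequences share an output token.

**Random Construction:** The representations $x_s^t$ for $t\in[T]$, $s\in[S]$, and the unembeddings $u_j$ for $j\in[N]$, are independent and uniform on $\mathbb S^{d-1}$.

**Weights:** For $\beta,\kappa>0$, the head uses $W_{QK}=\beta W'_{QK}$ and $W_{OV}=W'_{OV}/\kappa$, where

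$$
W'_{QK}=\sum_{r=1}^T x_S^r(x_{j_r}^r)^\top,\qquad W'_{OV}=\sum_{r=1}^T u_{y_r}(x_{j_r}^r)^\top .
$$

**Attention Output:** The scores, attention weights and output of sequence $t$ are

$$
\gamma_s^t=(x_S^t)^\top W_{QK}x_s^t,\qquad 
\alpha_s^t=\frac{e^{\gamma_s^t}}{\sum_{s'=1}^S e^{\gamma_{s'}^t}},\qquad 
z^t=\sum_{s=1}^S\alpha_s^t\,W_{OV}x_s^t .
$$

**Decoding Criterion:** Sequence $t$ is *decoded correctly* if $y_t$ is the unique maximizer of $\langle u_j,z^t\rangle$ over $j\in[N]$.

## 5 OUR APPROACH

### 5.1 Outer Products as Zero-One Tables

Both matrices are sums of outer products over disjoint pairs of sampled vectors. Probed with two sampled vectors, such a matrix returns approximately one if they form a stored pair, and approximately zero otherwise. The accuracy is governed by

$$
K:=\frac{d^2}{4(T+d)}.
$$

**Proposition 1 (Entrywise bound).** *Let $(w_i)$ be independent uniform vectors on $\mathbb S^{d-1}$. Let $a_1,\dots,a_T,b_1,\dots,b_T$ be $2T$ distinct indices, and put $W=\sum_r w_{a_r}w_{b_r}^\top$. Fix indices $p,q$, possibly equal, with $p\notin\{b_1,\dots,b_T\}$. Let $\chi=1$ if $(p,q)=(a_r,b_r)$ for some $r$, and $\chi=0$ otherwise. Then, for $0<\tau\le1$,*

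$$
\Pr\big(|w_p^\top Ww_q-\chi|\ge\tau\big)\le2e^{-K\tau^2}.
$$

The proof is in Appendix A. The proposition applies to $W'_{QK}$ with left probe $x_S^t$ because no $j_r$ equals $S$. It applies to $W'_{OV}$ with left probe $u_j$ because the $y_r$ are distinct.

### 5.2 Attention Retrieval

Let $0<\tau<\frac12$. By Proposition 1 and a union bound, with probability at least $1-2TSe^{-K\tau^2}$,

$$
\big|(x_S^t)^\top W'_{QK}x_s^t-\mathbf 1\{s=j_t\}\big|<\tau\qquad\text{for all }t,s. \tag{2}
$$

Suppose that $0<\epsilon_1\le1$ and $\beta(1-2\tau)\ge\log\frac{S-1}{\epsilon_1}$. On the event (2), the target score exceeds every other score by at least $\beta(1-2\tau)$. Hence

$$
\alpha_{j_t}^t\ge\frac1{1+(S-1)e^{-\beta(1-2\tau)}}\ge\frac1{1+\epsilon_1}\ge\max\Big\{1-\epsilon_1,\ \frac12\Big\}. \tag{3}
$$

## 6 DECODING BY AVERAGING

We probe the decoder at all positions, including the distractors. By Proposition 1 and a union bound, with probability at least $1-2TSNe^{-K/16}$,

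$$
\big|u_j^\top W'_{OV}x_s^t-\mathbf 1\{s=j_t,\ j=y_t\}\big|<\tfrac14\qquad\text{for all }t,s,j. \tag{4}
$$

Since $\kappa\langle u_j,z^t\rangle=\sum_s\alpha_s^t\,u_j^\top W'_{OV}x_s^t$, averaging (4) with the weights $\alpha_s^t$ gives

$$
\big|\kappa\langle u_j,z^t\rangle-\alpha_{j_t}^t\mathbf 1\{j=y_t\}\big|<\tfrac14 . \tag{5}
$$

This step is deterministic, so the dependence between the attention weights and $W'_{OV}$ is harmless. If $\alpha_{j_t}^t\ge\frac12$, then $\kappa\langle u_j,z^t\rangle$ is above $\frac14$ for $j=y_t$ and below $\frac14$ for every other $j$. Thus **(3) and (4) imply correct decoding.**

It remains to express the two failure probabilities in the source paper's parameters. For $\delta_1,\delta_2\in(0,1)$, these are

$$
\ell_1=\log\frac{c_1TS}{\delta_1},\qquad \ell_2=\log\frac{c_2TN}{\delta_2},\qquad 
\tau_i=C_i\left(\frac{\sqrt{T\ell_i}}{d}+\sqrt{\frac{\ell_i}{d}}\right).
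$$

The source paper leaves the absolute constants unspecified. Any $c_1,c_2\ge2$ and $C_1,C_2\ge6$ work here.

**Theorem 2 (Memorization guarantee).** *Suppose that $\tau_1,\tau_2<\frac12$, that $0<\epsilon_1\le1$, and that*

$$
\beta\ge\frac{\log\big((S-1)/\epsilon_1\big)}{1-2\tau_1}.
$$

*Then, with probability at least $1-\delta_1-\delta_2$, for all $t\in[T]$ and all $\kappa>0$,*

$$
\alpha_{j_t}^t\ge1-\epsilon_1\qquad\text{and}\qquad y_t=\arg\max_{j\in[N]}\langle u_j,z^t\rangle,
$$

*and the maximizer is unique.*

The original theorem also assumes $\Pr(\|W'_{OV}\|_{\rm op}\le\kappa)\ge1-\delta_3$ and $\epsilon_1<(1-2\tau_2)/(4\kappa)$. It reaches the same conclusion with probability at least $1-\delta_{\rm fail}$, where $\delta_{\rm fail}\ge\delta_1+\delta_2+\delta_3$. It is a special case of Theorem 2.

**Corollary 3 (Capacity).** *Let $\delta\in(0,1)$ and $L=\log(d\max\{S,N\}/\delta)$. Suppose that*

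$$
L\le\frac d{384},\qquad T\le\min\Big\{N,\ \frac{d^2}{384L}\Big\}.
$$

*Let $0<\epsilon_1\le1$ and $\beta\ge2\log\frac{S-1}{\epsilon_1}$. Then the conclusion of Theorem 2 holds with probability at least $1-\delta$.*

For fixed $\delta$ and $S,N$ polynomial in $d$, the head therefore stores $\Omega(d^2/\log d)$ associations, subject to the constraint $T\le N$ imposed by distinct outputs. Appendix B carries out the substitutions for both statements.

## 7 CONCLUSION

The memorization theorem follows from one entrywise estimate and the fact that attention forms convex combinations. With its normalization $\kappa$ of order $\sqrt d$ at capacity, the source paper requires the attention outside the target to be $O(d^{-1/2})$. Equation (5) shows that one half is enough. We do not reprove that paper's separate estimate of $\|W'_{OV}\|_{\rm op}$, since memorization does not depend on it. The argument uses only independence, unit length and (1), so it also applies to vectors uniform on $\{\pm d^{-1/2}\}^d$.

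## A PROOF OF PROPOSITION 1

*Proof.* Condition on $w_p$ and $w_q$, and call all other vectors *free*. Then

$$
w_p^\top Ww_q=\sum_{r=1}^T Z_r,\qquad Z_r=\langle w_p,w_{a_r}\rangle\langle w_{b_r},w_q\rangle .
$$

The $Z_r$ are independent because the stored pairs are disjoint. A pair with no free vector has $\{a_r,b_r\}=\{p,q\}$. Since $p\ne b_r$, this means $(a_r,b_r)=(p,q)$ and $Z_r=1$. So $X:=w_p^\top Ww_q-\chi$ is the sum of $Z_r$ over the pairs that contain a free vector. Let $|\lambda|\le d/2$.

At most two pairs contain exactly one free vector. For these, $Z_r$ is the inner product of the free vector with a fixed vector of norm at most one, so (1) gives $\mathbb E e^{\lambda Z_r}\le e^{\lambda^2/(2d)}$.

If both vectors are free, put $\xi=\langle w_p,w_{a_r}\rangle$ and let $g$ be an independent standard Gaussian. Applying (1) first to $w_{b_r}$ and then to $w_{a_r}$ gives

$$
\mathbb E e^{\lambda Z_r}
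\le\mathbb E e^{\lambda^2\xi^2/(2d)}
=\mathbb E e^{\lambda g\xi/\sqrt d}
\le\mathbb E e^{\lambda^2g^2/(2d^2)}
=\Big(1-\frac{\lambda^2}{d^2}\Big)^{-1/2}
\le e^{\lambda^2/d^2}.
$$

The last step uses $(1-h)^{-1}\le1+2h\le e^{2h}$ for $0\le h\le\frac12$.

Multiplying these bounds yields

$$
\mathbb E e^{\lambda X}\le e^{\lambda^2/d+T\lambda^2/d^2}=e^{\lambda^2/(4K)}.
$$

Take $\lambda=\pm2K\tau$, which is allowed because $K\le d/4$ and $\tau\le1$. By Markov's inequality, each of $\Pr(X\ge\tau)$ and $\Pr(X\le-\tau)$ is at most $e^{-2K\tau^2+K\tau^2}=e^{-K\tau^2}$. Averaging over $w_p,w_q$ finishes the proof. ∎

## B MEMORIZATION THEOREM

*Proof of Theorem 2.* The definition of $\tau_i$ gives $\tau_i^2\ge36\,\ell_i(T+d)/d^2$, that is, $K\tau_i^2\ge9\ell_i$. Since $\tau_i<\frac12$, it follows that $K\ge36\max\{\ell_1,\ell_2\}$, and hence $K/16\ge\ell_1+\ell_2$. The event (2) with $\tau=\tau_1$ and the event (4) therefore fail with probabilities at most

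$$
2TSe^{-\ell_1}\le\delta_1\qquad\text{and}\qquad 2TSNe^{-\ell_1-\ell_2}=\frac{2\delta_1\delta_2}{c_1c_2T}\le\delta_2,
$$

respectively. Neither event involves $\kappa$. When both hold, (3) and (5) give the two conclusions. ∎

**The Original Statement:** The source paper does not list $\epsilon_1\le1$ as a hypothesis, but its assumptions imply it. We may assume $\delta_{\rm fail}<1$. The event (4) involves neither $\beta$ nor $\epsilon_1$ and has probability at least $1-\delta_2$, so it meets the event $\|W'_{OV}\|_{\rm op}\le\kappa$. At a common outcome, $\kappa\ge u_{y_1}^\top W'_{OV}x_{j_1}^1>\frac34$. Hence $\epsilon_1<1/(4\kappa)<\frac13$, and Theorem 2 applies.

### B.1 A Capacity Lower Bound

*Proof of Corollary 3.* The hypotheses give $T+d\le d^2/(192L)$, so $K/16\ge3L$. They also force $d\ge2$, which together with $T\le N$ gives $3L\ge\log(4TSN/\delta)$. The event (2) with $\tau=\frac14$ and the event (4) thus have total failure probability at most $4TSNe^{-K/16}\le\delta$. When both hold, (3) and (5) apply. ∎

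**Table 1:** Comparison of the two proofs.

| Step | Source paper | This paper |
|---|---|---|
| Probabilistic input | Spherical concentration, Orlicz product bound, scalar Bernstein | Inequality (1), a Gaussian integral, Markov |
| Retrieval | Three estimates: target interference, distractor correlation, distractor interference | Proposition 1 |
| Decoder | Three estimates: unembedding correlation, regular interference, exceptional index | Proposition 1 |
| Normalization | Operator-norm hypothesis, met by matrix Bernstein | Any $\kappa>0$ |
| Joining the stages | Euclidean perturbation of the ideal value | The average (5) |
| Target attention needed to decode | Above $1-(1-2\tau_2)/(4\kappa)$ | At least $1/2$ |
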